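\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Which convergence rates can be attained from repeated measurements under unknown noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A compact linear equation in Hilbert spaces is to be solved from $n$ i.i.d.\ unbiased measurements of finite variance. For mildly ill-posed problems, Jahn showed that an unknown decay $j^{-p}$ of the noise variances along the singular vectors can be used to beat the deterministic rate, provided that the noise components have bounded kurtosis. We determine what is possible without this assumption. For families of models given by source sets and componentwise moment bounds, two explicit inequalities decide which error bounds a single estimator can guarantee, up to a constant in the error and an iterated logarithm in the sample size.

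For mildly ill-posed problems, H\"older source conditions and non-saturating rates, it follows that the deterministic exponent is the best uniform one under finite variance alone. The decay can be used exactly up to $p=2$ if the components are independent, and in full if the noise is symmetric. For a fixed solution and a fixed noise distribution the answer is different. One stopping rule for the Landweber iteration attains the optimal rate up to every factor $n^\varepsilon$, without fourth moments and without the singular value decomposition. No method can replace $n^\varepsilon$ by a prescribed subpolynomial factor.
\end{abstract}

\section{Introduction}

We study the equation $K\hat x=\hat y$, where $K:\mathcal X\to\mathcal Y$ is a compact injective operator with dense range between infinite-dimensional real Hilbert spaces. We assume $\|K\|\le1$ and write $(\sigma_j,u_j,v_j)_{j\in\N}$ for the singular system, so that $Kv_j=\sigma_ju_j$. In place of $\hat y$ we are given measurements
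$$Y_i=\hat y+\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent copies of an error $\xi$ of unknown distribution with $\E\xi=0$ and $\E\|\xi\|^2<\infty$. An estimator is a measurable function of the measurements with values in $\mathcal X$.

By the veto of Bakushinskii \cite{Bak}, a deterministic regularisation method cannot converge without information on the noise level. Harrach, Jahn and Potthast \cite{HJP} showed that repetition supplies this information. Under the source condition
$$\hat x\in\mathcal X_{\nu,\rho}:=\{(K^*K)^{\nu/2}z:\|z\|\le\rho\},$$
the discrepancy principle applied to the average of the measurements has, in probability, the deterministic rate $n^{-\nu/(2\nu+2)}$.

Jahn \cite{Jahn} observed that more is possible. If $\sigma_j^2\asymp j^{-q}$ and $\E(\xi,u_j)^2\le Cj^{-p}$ with $1<p<q+1$, then spectral cut-off with the best a priori truncation has the rate $n^{-e^*(\nu,p)}$, where
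\begin{equation}\label{estar}
e^*(\nu,p):=\frac{\nu q}{2(\nu q+q+1-p)}.
\end{equation}
The deterministic exponent is $e^*(\nu,1)$. Jahn's modified discrepancy principle reaches \eqref{estar} without knowledge of $\nu$ and $p$, up to a small loss in the exponent and a discretisation error. It requires the singular value decomposition, and its analysis requires
\begin{equation}\label{kurt}
\sup_j\frac{\E(\xi,u_j)^4}{(\E(\xi,u_j)^2)^2}<\infty .
\end{equation}
This leaves open whether the improved rate is available for every error distribution of finite variance. Methods without the singular value decomposition, general degrees of ill-posedness and general source conditions are also left open in \cite{Jahn}.

The obstacle is an error which repetition does not reveal. For $N\ge2$ let
\begin{equation}\label{eta}
\eta_N=\begin{cases}1&\text{with probability }1-1/N,\\ 1-N&\text{with probability }1/N.\end{cases}
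\end{equation}
This variable is centred, with variance $N-1$ and kurtosis at most $N-1$. If $\xi=\eta_{2n}y$ for some $y\in\mathcal Y$, then with probability at least $1/2$ all $n$ measurements equal $\hat y+y$ and look like exact data. We show that this deterministic error is, up to an iterated logarithm, the only obstacle to uniform error bounds, and we compute its effect. For a fixed solution and a fixed distribution it can be overcome, at a cost which is smaller than every power of $n$ but admits no prescribed subpolynomial bound.

Section \ref{sec:2} contains the results and their relation to earlier work. Section \ref{sec:3} contains the proofs, and Section \ref{sec:4} some closing comments.

\section{Main results}\label{sec:2}

We begin with an arbitrary operator $K$ as above. A \emph{model} $\theta$ is given by a positive nonincreasing null sequence $(a_j)$, a summable sequence $w_j\ge0$, numbers $\kappa_j\in[3,\infty]$ and a type. It consists of all solutions $\hat x$ and centred errors $\xi$ with
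$$\sum_j\frac{(\hat x,v_j)^2}{a_j^2}\le1,\qquad \E(\xi,u_j)^2\le w_j,\qquad \E(\xi,u_j)^4\le\kappa_j\left(\E(\xi,u_j)^2\right)^2$$
for all $j$, where the last condition is void if $\kappa_j=\infty$. The type is one of the following.
\begin{itemize}
\item[(G)] General: there is no further restriction.
\item[(I)] Independent: the components $(\xi,u_j)$ are independent.
\item[(S)] Symmetric: $\xi$ and $-\xi$ have the same distribution.
\end{itemize}
General source conditions correspond to $a_j=\rho\varphi(\sigma_j^2)$. We put
$$V_k:=\sum_{j\le k}\frac{w_j}{\sigma_j^2},\qquad
H_k(n):=\begin{cases}
\sum_{j\le k,\ \kappa_j>n}w_j/\sigma_j^2&\text{for type (G)},\\
\max_{j\le k,\ \kappa_j>n}w_j/\sigma_j^2&\text{for type (I)},\\
0&\text{for type (S)},\end{cases}$$
where empty sums and maxima are zero. With superscripts indicating the model, let
$$\Psi_n(\theta):=\sup_{k\ge1}\min\left\{a_k^\theta,\sqrt{V_k^\theta/n}\right\},\qquad
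\Omega_n(\theta,\theta'):=\sup_{k\ge1}\min\left\{a_k^\theta,\sqrt{H_k^{\theta'}(n)/n}\right\}.$$
The first quantity is the usual balance of bias and variance. The second measures how large a solution of $\theta$ can be imitated by an unnoticed error of $\theta'$.

Let $\Theta$ be a family of models, and let $r_\theta>0$ be the error we wish to guarantee on $\theta$. The estimator may depend on $\Theta$ and $(r_\theta)$, but it does not know which model holds. The relevant condition is
\begin{equation}\tag{$C_n$}
\Psi_n(\theta)\le r_\theta\quad\text{and}\quad\Omega_n(\theta,\theta')\le\max(r_\theta,r_{\theta'})\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}

\begin{theorem}\label{th1}
\begin{itemize}
\item[(a)] Suppose that an estimator $X$ based on $n$ measurements satisfies $\P(\|X-\hat x\|>r_\theta)\le1/10$ throughout every $\theta\in\Theta$. Then $(5r_\theta)$ satisfies $(C_{2n})$.
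\item[(b)] Suppose that $(r_\theta)$ satisfies $(C_n)$, that $\sup_\theta a_k^\theta\to0$ as $k\to\infty$, and that
$$L:=1+\left\lfloor\log_2\frac{\sup_\theta r_\theta}{\inf_\theta r_\theta}\right\rfloor<\infty.$$
Let $0<\beta<1$, and let $B\ge C_0\log(2L/\beta)$ be an integer, where $C_0$ is an absolute constant. Then the output $X$ of Algorithm \ref{alg1}, based on $Bn$ measurements, satisfies
$$\P(\|X-\hat x\|>500\,r_\theta)\le\beta$$
throughout every $\theta\in\Theta$.
\end{itemize}
\end{theorem}

If the $r_\theta$ lie between two powers of $n$ and $\beta$ is fixed, then $B$ can be taken of order $\log\log n$. Here Algorithm \ref{alg1} is run with the spectral cut-off $R_ky=\sum_{j\le k}\sigma_j^{-1}(y,u_j)v_j$. For $0\le l<L$ it uses the tolerances and emergency stops
\begin{equation}\label{caps}
\tau_l:=2^{-l}\sup_\theta r_\theta,\qquad
m_l:=\max\{k:a_k^\theta>\tau_l\text{ for some $\theta$ with }r_\theta\le\tau_l\}.
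\end{equation}

\begin{algorithm}
\caption{Stopping by agreement of batches}\label{alg1}
\begin{algorithmic}[1]
\STATE Divide the measurements into $B$ batches of size $n$, with averages $M_1,\dots,M_B$;
\FOR{$l=0,\dots,L-1$}
\STATE Call the batch $b$ \emph{confirmed at} $k$ if $\|R_k(M_b-M_{b'})\|>16\tau_l$ for at most $(B-1)/32$ indices $b'$;
\STATE Let $k_l$ be the largest $k\in\{0,\dots,m_l\}$ at which some batch is confirmed;
\STATE Set $X^{(l)}:=R_{k_l}M_b$ for the first such batch $b$;
\ENDFOR
\STATE Return $X^{(l)}$ for the largest $l$ with $\|X^{(l)}-X^{(l')}\|\le166\tau_{l'}$ for all $l'\le l$.
\end{algorithmic}
\end{algorithm}

We now turn to the setting of \cite{Jahn}. Let $\sigma_j^2\asymp j^{-q}$ with $q>0$, and let $\Pi:=(0,\infty)\times(1,q+1)$. Fix a type and an exponent $\gamma\in[0,\infty]$. For $(\nu,p)\in\Pi$ and $\rho\ge3$ let $\theta(\nu,p,\rho)$ be the model with
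$$a_j=\rho\sigma_j^\nu,\qquad w_j=\rho j^{-p},\qquad\kappa_j=\rho j^\gamma.$$
Thus $\gamma=0$ is the assumption \eqref{kurt}, and $\gamma=\infty$ stands for $\kappa_j=\infty$ for all $j$. For $\Pi_0\subset\Pi$, we call $e:\Pi_0\to(0,1/2)$ \emph{uniformly attainable} if there are estimators $X_n$, based on $n$ measurements, such that
$$\lim_{n\to\infty}\ \sup_{\theta(\nu,p,\rho)}\P\left(\|X_n-\hat x\|>n^{-e(\nu,p)+\varepsilon}\right)=0$$
for all $(\nu,p)\in\Pi_0$, $\rho\ge3$ and $\varepsilon>0$. The supremum is over the members of the model.

\begin{theorem}\label{th2}
Let $\sigma_j^2\asymp j^{-q}$. Put $d=0$ for type (G) and $d=1$ for type (I). For these types and $\gamma>0$, a function $e:\Pi_0\to(0,1/2)$ is uniformly attainable if and only if $e\le e^*$ and
\begin{equation}\label{frontier}
\min\{e(\nu,p),e(\nu',p')\}\le\frac{\nu q}{2\min\{\gamma,\ \nu q+(q+1-p'-d)_+\}}
\end{equation}
for all $(\nu,p),(\nu',p')\in\Pi_0$. For type (S) or $\gamma=0$, it is uniformly attainable if and only if $e\le e^*$. For type (S) or $\gamma\in\{0,\infty\}$, the Landweber iteration can be used in place of the spectral cut-off.
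\end{theorem}

For type (G) and $\gamma=\infty$, the right hand side of \eqref{frontier} is $e^*(\nu,p')$. Hence $e^*$ is uniformly attainable on $\Pi_0$ exactly if $\Pi_0$ contains no two points with $\nu<\nu'$ and $p>p'$. Two models already suffice to force a polynomial loss.

Call $e:\Pi\to(0,1/2)$ \emph{non-saturating} if $\sup_\nu e(\nu,p)=1/2$ for every $p$. Both $e^*$ and the deterministic exponent have this property.

\begin{corollary}\label{cor}
Let $\sigma_j^2\asymp j^{-q}$ and $\gamma=\infty$. Among the non-saturating uniformly attainable functions on $\Pi$ there is a largest one, namely
$$e(\nu,p)=\begin{cases}
\nu/(2\nu+2)&\text{for type (G)},\\
e^*(\nu,\min(p,2))&\text{for type (I)},\\
e^*(\nu,p)&\text{for type (S)}.\end{cases}$$
\end{corollary}

So under finite variance alone, a method which keeps the deterministic exponent uniformly on every model cannot improve it on any model. Condition \eqref{kurt} also cannot be relaxed to polynomial growth. For type (G) and any $\gamma>0$, the function $e^*$ violates \eqref{frontier} as soon as $\nu q+q+1-p<\gamma$, $\nu'>\nu$ and $p'<p$.

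The main theorem of \cite{Jahn} is stated for a fixed solution and a fixed error distribution, and in that sense more can be done. We say that $(\hat x,\xi)$ \emph{has exponents} $(\nu,p)\in\Pi$ if, for some $\rho$, we have $\hat x\in\mathcal X_{\nu,\rho}$ and $\E(\xi,u_j)^2\le\rho j^{-p}$ for all $j$. Nothing is assumed about higher moments, symmetry or dependence between the components.

\begin{theorem}\label{th3}
Let $\sigma_j^2\asymp j^{-q}$.
\begin{itemize}
\item[(a)] Let $X_n$ be the output of Algorithm \ref{alg2}. If $(\hat x,\xi)$ has exponents $(\nu,p)\in\Pi$, then for every $\varepsilon>0$
$$\|X_n-\hat x\|=O\left(n^{-e^*(\nu,p)+\varepsilon}\right)$$
almost surely and in root mean square. The implied constants depend on $\hat x$ and on the distribution of $\xi$.
\item[(b)] Let $(X_n)$ be any sequence of estimators, let $U\subset\Pi$ be open and nonempty, and let $\ell_n>0$ satisfy $\ell_n=O(n^\varepsilon)$ for every $\varepsilon>0$. Then there is a pair $(\hat x,\xi)$ with exponents $(\nu,p)\in U$ such that
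$$\limsup_{n\to\infty}\P\left(\|X_n-\hat x\|>\ell_n\,n^{-e^*(\nu,p)}\right)\ge\frac14 .$$
\end{itemize}
\end{theorem}

Algorithm \ref{alg2} uses the Landweber operators $T_k:=\sum_{i=0}^{k-1}(I-K^*K)^iK^*$ and a fixed enumeration $(\rho_i,\alpha_i,\mu_i)_{i\in\N}$ of all triples of positive rationals. It needs neither the singular system nor any of $q,\nu,p,\rho,\varepsilon$.

\begin{algorithm}
\caption{Stopping the Landweber iteration under finite variance}\label{alg2}
\begin{algorithmic}[1]
\STATE Form $B:=2\lceil\log^2n\rceil+1$ batches of size $m:=\lfloor n/B\rfloor$, with averages $M_b$ (return $0$ if $m<2$);
\STATE Let $S_k^2$ be the median over $b$ of $\frac1{m-1}\sum_{i\text{ in batch }b}\|T_k(Y_i-M_b)\|^2$;
\STATE Set $Z_k:=T_kM_b$, where $b$ is the first minimiser of the median over $b'=1,\dots,B$ of $\|T_k(M_b-M_{b'})\|$;
\STATE Retain the index $i\le n$ if, for all $1\le k\le l\le n$,
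$$S_k\le2\rho_ik^{\mu_i}\quad\text{and}\quad\|Z_k-Z_l\|\le2\rho_ik^{-\alpha_i}+12\rho_il^{\mu_i}/\sqrt m;$$
\STATE Assign to $i$ the closed ball with centre $Z_{k_i}$ and radius $r_i$, where
$$k_i:=\lfloor m^{1/(2\alpha_i+2\mu_i)}\rfloor,\qquad r_i:=4\rho_ik_i^{-\alpha_i}+24\rho_ik_i^{\mu_i}/\sqrt m;$$
\STATE Take the longest initial segment of the retained indices whose balls intersect pairwise;
\STATE Return the centre of its first ball of smallest radius (return $0$ if no index is retained or this centre has norm above $n$).
\end{algorithmic}
\end{algorithm}

The last result concerns symmetric noise and a small number of measurements. Let $R_0=0,R_1,\dots,R_m$ be bounded linear operators such that $\|R_ky\|$ is nondecreasing and $\|R_kKx-x\|$ is nonincreasing in $k$, for all $y$ and $x$. Spectral cut-off, Landweber and Tikhonov regularisation are examples. As a benchmark we take
$$\mathcal O:=\min_{0\le k\le m}\max\left\{\|R_k\hat y-\hat x\|,\|R_k\xi_1\|,\dots,\|R_k\xi_n\|\right\}.$$

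\begin{theorem}\label{th4}
Let $n\ge3$ and $0<\delta<1$. Consider all $\hat x$ with $\|\hat x\|\le1$ and all symmetric error distributions, without any moment assumption.
\begin{itemize}
\item[(a)] There is an estimator $X$ which always satisfies
$$\P\left(\|X-\hat x\|\le9\,\delta^{-8/2^n}\max(\mathcal O,\delta)\right)\ge\frac34.$$
\item[(b)] For the spectral cut-off with $m\ge2^n$ and $\delta\le2^{-2^n}$, no estimator has this property with $\frac14\delta^{-1/2^n}$ in place of $9\,\delta^{-8/2^n}$.
\end{itemize}
\end{theorem}

Thus the loss in the exponent is of order $2^{-n}$. For the spectral cut-off with large $m$, matching $\mathcal O$ within a fixed large factor down to accuracy $\delta$ takes $\log_2\log(1/\delta)+O(1)$ measurements. The same example shows that the factor $B$ cannot be removed from Theorem \ref{th1}, see Remark \ref{remB}.

Besides \cite{HJP,Jahn}, repeated measurements are used in \cite{HJP2} for non-Gaussian white noise, and in \cite{CN} for regression with common noise under fourth moment conditions. Bauer and Pereverzev \cite{BP} estimate the propagated noise from independent data sets and insert it into the balancing principle. We are not aware of an earlier description of the rates which are attainable when both the smoothness and the decay of the variances are unknown and only second moments are controlled.

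Several ingredients are classical. Variables like \eqref{eta} underlie the theorem of Bahadur and Savage \cite{BS}, and the roles of kurtosis and symmetry in estimating a scalar mean are studied in \cite{DLLO}. The quantity $\Omega_n$ is an analogue of the between-class modulus of Cai and Low \cite{CL}. The comparison of batch averages goes back to Nemirovsky and Yudin \cite{NY}, see also \cite{HS}, and the last step of Algorithm \ref{alg1} is Lepski's method \cite{Lep}. That fixed-parameter asymptotics can be more favourable than uniform ones is known from \cite{BLZ}, and the elimination of enumerated hypotheses is in the spirit of \cite{Cov,DP}. The sign argument in Theorem \ref{th4}(a) is a vector form of the one behind the confidence intervals in \cite{KBW}.

\section{Proofs}\label{sec:3}

We repeatedly use Hoeffding's inequality: the average of $B$ independent indicators exceeds its mean by $t$ or more with probability at most $e^{-2Bt^2}$, and likewise for the lower tail.

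\subsection{Proof of Theorem \ref{th1}}

\subsubsection{Necessity}

Fix $\theta$ and $k$, and let $D:=\min\{a_k,\sqrt{V_k/n}\}$. Put $c_j:=\sigma_j^{-1}\sqrt{w_j/n}$ and
$$\hat x=\lambda\sum_{j\le k}\epsilon_jc_jv_j,$$
with independent uniform signs $\epsilon_j$ and with $\lambda\in[0,1]$ such that $\|\hat x\|=D$. Since $D\le a_k$, every such $\hat x$ lies in the source set. Let $\xi$ have independent centred Gaussian components with variances $w_j$. This is admissible for all types.

If $c_j>0$, any guess of $\epsilon_j$ amounts to testing $N(\lambda,1)$ against $N(-\lambda,1)$, and it is wrong with probability greater than $0.15$. Let $W$ be the sum of $\lambda^2c_j^2$ over those $j\le k$ with $\epsilon_j(X,v_j)\le0$. Then $W\le\min(D^2,\|X-\hat x\|^2)$, so
$$0.15\,D^2\le\E W\le r_\theta^2+0.1\,D^2.$$
Therefore $\Psi_{2n}(\theta)\le\Psi_n(\theta)\le5r_\theta$.

Now fix $\theta,\theta'$ and $k$, and put $N=2n$. We may assume that $H_k^{\theta'}(N)>0$. Let $J=\{j\le k:\kappa_j^{\theta'}>N\}$ if $\theta'$ has type (G). For type (I), keep only one index of this set which maximises $w_j^{\theta'}/\sigma_j^2$. Choose $\lambda\in[0,1]$ such that
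$$z:=\lambda\sum_{j\in J}\sigma_j^{-1}\sqrt{w_j^{\theta'}/N}\,v_j\quad\text{has norm}\quad\min\left\{a_k^\theta,\sqrt{H_k^{\theta'}(N)/N}\right\}.$$
The pair $\hat x=z$, $\xi=0$ belongs to $\theta$. The pair $\hat x=0$, $\xi=\eta_NKz$ belongs to $\theta'$, by the properties of \eqref{eta}. In both cases the data equal $(Kz,\dots,Kz)$ with probability at least $1/2$. The value of $X$ at these data must therefore lie within $r_\theta$ of $z$ and within $r_{\theta'}$ of $0$. Hence $\Omega_{2n}(\theta,\theta')\le r_\theta+r_{\theta'}$, which proves (a).

\begin{remark}
If all $\kappa_j=\infty$, then (a) remains true when the variances are required to equal $w_j$. In the last two pairs, add to the $j$-th component an independent symmetric variable which has the missing variance and is nonzero with probability at most $2^{-j}/(100n)$. The data still equal $(Kz,\dots,Kz)$ with probability at least $0.49$.
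\end{remark}

\subsubsection{Sufficiency}

Fix a model, and let $\bar\xi$ be the average of $n$ copies of $\xi$. For a bounded operator $R=\sum_jg_j(\cdot,u_j)v_j$ put $V(R):=\sum_jg_j^2w_j$. Let $H(R)$ be the sum (type (G)) or the supremum (type (I)) of $g_j^2w_j$ over all $j$ with $\kappa_j>n$, and let $H(R):=0$ for type (S). The following lemma bounds how far from zero the propagated error can concentrate.

\begin{lemma}\label{lem}
Let $c\in\mathcal X$ and $t>0$. If $\P(\|R\bar\xi-c\|\le t)\ge15/16$, then
$$\|c\|\le5t+2\sqrt{H(R)/n}.$$
\end{lemma}

\begin{proof}
For type (S), the balls of radius $t$ about $c$ and $-c$ both have probability above $1/2$. They intersect, so $\|c\|\le t$.

For the other types, write $R\bar\xi=Z'+Z''$ and $c=c'+c''$. A single prime denotes the coordinates with $\kappa_j\le n$, and a double prime the remaining ones. For every unit vector $f$ we have $\E(Z'',f)^2\le H(R)/n$. If $c''\ne0$, take $f=c''/\|c''\|$. Then $(Z'',f)\ge\|c''\|-t$ with probability at least $15/16$, whence
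$$\|c''\|\le t+2\sqrt{H(R)/n}.$$

Let $\zeta=(R\xi)'$. Minkowski's inequality gives
$$\left(\E\|\zeta\|^4\right)^{1/2}\le\sum_j\left(\E(\zeta,v_j)^4\right)^{1/2}\le\sqrt n\,\E\|\zeta\|^2.$$
For independent centred vectors $\zeta_i$, expanding the fourth power shows that
$$\E\Big\|\sum_i\zeta_i\Big\|^4\le\sum_i\E\|\zeta_i\|^4+3\Big(\sum_i\E\|\zeta_i\|^2\Big)^2.$$
Let $W$ be the squared distance between $Z'$ and an independent copy of it. Applying the last two inequalities to $2n$ summands yields $\E W^2\le4(\E W)^2$. If $\E W>0$, the Paley--Zygmund inequality gives $\P(W>\E W/4)\ge9/64$. On the other hand $\P(W>4t^2)\le1/8$ by assumption. Hence in any case $\E\|Z'\|^2=\E W/2\le8t^2$. Finally,
$$\tfrac{15}{16}(\|c'\|-t)_+^2\le\E\|Z'\|^2\le8t^2,$$
so $\|c'\|\le4t$. Adding the bounds for $c'$ and $c''$ completes the proof.
\end{proof}

We prove (b) in a form which also covers other regularisations.

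\begin{proposition}\label{prop}
Let $R_k=\sum_jg_{k,j}(\cdot,u_j)v_j$ be bounded, with $0=g_{0,j}\le g_{1,j}\le\cdots$. Suppose that every $\theta\in\Theta$ has sequences $(a_k)$, $(V_k)$, $(H_k)$, the first one nonincreasing, such that throughout $\theta$
$$\|R_k\hat y-\hat x\|\le a_{k+1}\quad(k\ge0),\qquad V(R_k)\le V_k,\quad H(R_k)\le H_k\quad(k\ge1).$$
If these sequences are used in the hypotheses of Theorem \ref{th1}(b) and in \eqref{caps}, then its conclusion holds for Algorithm \ref{alg1} with the operators $R_k$.
\end{proposition}

For the spectral cut-off the sequences of Section \ref{sec:2} have these properties, so the proposition contains (b).

\begin{proof}
Let $\theta$ be the true model, and write $\bar\xi_b=M_b-\hat y$. Fix $l$ with $\tau:=\tau_l\ge r_\theta$.

We first show that confirmed batches are accurate. If $1\le k\le m_l$, there is a model $\tilde\theta$ with $r_{\tilde\theta}\le\tau<a_k^{\tilde\theta}$. Since $\Omega_n(\tilde\theta,\theta)\le\tau$, it follows that $H_k^\theta\le n\tau^2$. Fix $b$ and condition on $\bar\xi_b$. Let $k^*$ be the first $k\le m_l$ with $\|R_k\bar\xi_b\|>82\tau$, if there is one. Apply Lemma \ref{lem} with $c=R_{k^*}\bar\xi_b$ and $t=16\tau$. It shows that the conditionally independent events
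$$\|R_{k^*}(M_b-M_{b'})\|>16\tau,\qquad b'\ne b,$$
each have probability above $1/16$. So $b$ is confirmed at $k^*$ with probability at most $e^{-(B-1)/512}$. Since $\|R_ky\|$ is nondecreasing in $k$, a batch which is not confirmed at $k^*$ is not confirmed later. Thus, outside an event of probability $Be^{-(B-1)/512}$,
\begin{equation}\label{accurate}
\|R_k\bar\xi_b\|\le82\tau\quad\text{whenever a batch $b$ is confirmed at some }k\le m_l.
\end{equation}

Next we show that the rule does not stop early. Let $k^\circ:=\max\{k:a_k^\theta>\tau\}$, which is at most $m_l$. If $k^\circ\ge1$, then $V_{k^\circ}^\theta\le n\tau^2$ because $\Psi_n(\theta)\le\tau$. In any case $\P(\|R_{k^\circ}\bar\xi_b\|>8\tau)\le1/64$. Outside an event of probability $e^{-B/8192}$, this inequality occurs for at most $3B/128$ batches. For $B\ge4$ we have $3B/128\le(B-1)/32$, so all the other batches are confirmed at $k^\circ$. Hence $k_l\ge k^\circ$, and the approximation error at $k_l$ is at most $a^\theta_{k^\circ+1}\le\tau$. Together with \eqref{accurate} this gives
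\begin{equation}\label{level}
\|X^{(l)}-\hat x\|\le83\tau_l.
\end{equation}

Let $l^*$ be the largest $l$ with $\tau_l\ge r_\theta$. Then $\tau_{l^*}<2r_\theta$. If $C_0$ is large enough, \eqref{level} holds for all $l\le l^*$ with probability at least $1-\beta$. On this event $l^*$ passes the test in the last line of the algorithm. The selected index is therefore at least $l^*$, and
$$\|X-\hat x\|\le(166+83)\tau_{l^*}\le500\,r_\theta.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{th2} and Corollary \ref{cor}}

In this subsection and the next we write
$$s=\nu q,\qquad t=q+1-p\in(0,q),\qquad\text{so that}\qquad e^*=\frac{s}{2(s+t)}.$$
Let $u=(t-d)_+$. In the model $\theta(\nu,p,\rho)$ we have $a_k\asymp k^{-s/2}$ and $V_k\asymp k^t$. For types (G) and (I) we have $H_k(n)\le Ck^u$, and $H_k(n)=0$ unless $\kappa_k>n$. For fixed $\rho$ the constants are uniform on compact subsets of $\Pi$.

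For $h\ge0$, bounding a minimum by a weighted geometric mean gives
$$\min\{k^{-s/2},k^{h/2}n^{-1/2}\}\le n^{-s/(2s+2h)}.$$
Let primes refer to $\theta'=\theta(\nu',p',\rho)$. For types (G), (I) and $\gamma>0$ it follows that
\begin{equation}\label{orders}
\Psi_n(\theta)\le Cn^{-e^*(\nu,p)},\qquad\Omega_n(\theta,\theta')\le Cn^{-s/(2\omega)},\qquad\omega:=\min(\gamma,s+u').
\end{equation}
Here we also used that $k^{-s/2}\le Cn^{-s/(2\gamma)}$ if $\kappa_k>n$. For type (S) or $\gamma=0$ the first bound is unchanged, and $\Omega_n=0$ once $n\ge\rho$.

The first bound is sharp, as $k=\lceil n^{1/(s+t)}\rceil$ shows. The second is sharp if $u'>0$. To see this, take $k=2\lceil n^{1/\omega}\rceil$. All $j\in[k/2,k]$ have $\kappa_j>n$, so $H_k^{\theta'}(n)/n\ge ck^{u'}/n\ge ck^{-s}$.

Suppose that $e$ is uniformly attainable. Apply Theorem \ref{th1}(a) to two of the models, with $r_\theta=n^{-e(\nu,p)+\varepsilon}$ and $n$ large. Letting $n\to\infty$ and then $\varepsilon\to0$, the sharpness of \eqref{orders} gives $e\le e^*$, and it gives \eqref{frontier} if $u'>0$. If $u'=0$, the right hand side of \eqref{frontier} is at least $1/2$ and there is nothing to prove.

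Conversely, suppose that $e$ satisfies the stated conditions. Let $Q_3\subset Q_4\subset\cdots$ be compact rectangles exhausting $\Pi$, and let
$$\Theta_i:=\{\theta(\nu,p,i):(\nu,p)\in\Pi_0\cap Q_i\}.$$
By \eqref{orders} there is $A_i$ such that the numbers $r_\theta=A_im^{-e(\nu,p)}$ satisfy $(C_m)$ on $\Theta_i$ for all $m\ge i$. For these numbers $L\le1+\log_2m$. Given $n$ measurements, take $B=\lceil\log^2n\rceil$, $m=\lfloor n/B\rfloor$ and $\beta=1/n$. Let $i=i(n)\to\infty$ so slowly that $i\le m$ and $A_i\le\log n$. For large $n$, Theorem \ref{th1}(b) bounds the error on $\Theta_{i(n)}$ by $500\,m^{-e(\nu,p)}\log n$, with probability at least $1-1/n$. Every $\theta(\nu,p,\rho)$ with $(\nu,p)\in\Pi_0$ is eventually contained in $\theta(\nu,p,i(n))\in\Theta_{i(n)}$. So $e$ is uniformly attainable.

The Landweber operator $T_k$ has the coefficients
$$g_{k,j}=\frac{1-(1-\sigma_j^2)^k}{\sigma_j}\le\min(\sigma_j^{-1},k\sigma_j),$$
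which are nondecreasing in $k$. Thus $g_{k,j}^2w_j\le Cj^{t-1}\min(1,k^2j^{-2q})$. Moreover $(1-\lambda)^k\lambda^{\nu/2}\le(\nu/(2k))^{\nu/2}$ on $[0,1]$. Splitting at $j=k^{1/q}$ and using $0<t<q$, we obtain for $k\ge1$
\begin{equation}\label{landweber}
\|T_k\hat y-\hat x\|\le Ck^{-\nu/2},\qquad V(T_k)\le Ck^{t/q},\qquad\sup_jg_{k,j}^2w_j\le Ck^{(t-1)_+/q}.
\end{equation}
Hence Proposition \ref{prop} applies to $R_k=T_{\lceil k^q\rceil}$ with $a_k=Ck^{-s/2}$ and $V_k=Ck^t$. We can take $H_k=0$ for type (S) or $\gamma=0$, and $H_k=Ck^u$ for the other types with $\gamma=\infty$. In these cases the bounds on $\Psi_n$ and $\Omega_n$ are as before. This proves Theorem \ref{th2}.

For the corollary only types (G) and (I) need an argument. Let $e$ be non-saturating and uniformly attainable. Given $(\nu,p)$ and $p'$, choose $\nu'$ with $e(\nu',p')>e(\nu,p)$. Applying \eqref{frontier} and letting $p'\downarrow1$, we find, together with $e\le e^*$,
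$$e(\nu,p)\le\frac{s}{2(s+\max\{t,q-d\})}=e^*(\nu,\min(p,1+d)).$$
The right hand side is non-saturating and satisfies the conditions of Theorem \ref{th2}. It is therefore the largest such function.\qed

\subsection{Proof of Theorem \ref{th3}}

\subsubsection{The upper bound}

Put $s_k^2:=\E\|T_k\xi\|^2$. Call the index $i$ \emph{true} if
$$\|T_k\hat y-\hat x\|\le\rho_ik^{-\alpha_i}\quad\text{and}\quad s_k\le\rho_ik^{\mu_i}\qquad\text{for all }k\ge1,$$
and \emph{nearly true} if this holds with $4\rho_i$ in place of $\rho_i$. By \eqref{landweber} there are true indices with $(\alpha_i,\mu_i)$ arbitrarily close to $(\nu/2,t/(2q))$. Since $r_i=O(m^{-\alpha_i/(2\alpha_i+2\mu_i)})$, we can fix a true index $i$ with
$$r_i=O\left(n^{-e^*(\nu,p)+\varepsilon}\right).$$

Fix $k$. The sample variance of a batch has mean $s_k^2$, so it exceeds $4s_k^2$ with probability at most $1/4$. Call a batch good if $\|T_k(M_b-\hat y)\|\le2s_k/\sqrt m$, which has probability at least $3/4$. If more than half of the batches are good, then the minimal median distance in line 3 is at most $4s_k/\sqrt m$. In that case $Z_k$ lies within this distance of $T_kM_b$ for some good $b$. By Hoeffding's inequality, outside an event of probability $4ne^{-B/8}$,
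\begin{equation}\label{good}
S_k\le2s_k\quad\text{and}\quad\|Z_k-T_k\hat y\|\le6s_k/\sqrt m
\end{equation}
hold for all of the at most $2n$ values of $k$ used by the algorithm. On this event, and for $n\ge i$, the index $i$ is retained and the ball of every nearly true index contains $\hat x$.

Let $j<i$ be an index which is not nearly true. There are two cases. Suppose first that $s_k>4\rho_jk^{\mu_j}$ for some $k$. By the law of large numbers, for large $n$ the sample variance of a batch exceeds $s_k^2/4$ with probability at least $3/4$. Hence $S_k>2\rho_jk^{\mu_j}$ outside an event of probability $e^{-B/8}$, and $j$ is not retained.

Otherwise $\|T_k\hat y-\hat x\|>4\rho_jk^{-\alpha_j}$ for some $k$. Since $T_l\hat y\to\hat x$, there is $l>k$ with $\|T_k\hat y-T_l\hat y\|>3\rho_jk^{-\alpha_j}$. The numbers $k$ and $l$ do not depend on $n$. So for large $n$, \eqref{good} again implies that $j$ is not retained.

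Thus for large $n$, outside an event of probability $(4n+i)e^{-B/8}$, the balls of all retained indices up to $i$ contain $\hat x$. The segment in line 6 then includes $i$. The selected ball has radius at most $r_i$ and meets the ball of $i$, so its centre lies within $3r_i$ of $\hat x$. For large $n$ this centre has norm at most $n$, and it is returned.

The exceptional probability decays faster than every power of $n$. The Borel--Cantelli lemma gives the almost sure bound. The bound in root mean square follows because $\|X_n\|\le n$ always.

\subsubsection{The lower bound}

We regard $U$ and $e^*$ as given in the coordinates $(s,t)$. Choose $(s_0,t_0)$ and $\varepsilon_0>0$ with $[s_0-\varepsilon_0,s_0]\times[t_0,t_0+\varepsilon_0]\subset U$. For $l\ge0$ let $f_l:=2^{-l/2}\sum_{2^l\le j<2^{l+1}}v_j$. We construct
$$\hat x=\sum_lx_lf_l,\qquad\xi=\sum_l\zeta_lKf_l,$$
with independent centred real variables $\zeta_l$. Such a pair has the exponents corresponding to $(s,t)$ if
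\begin{equation}\label{member}
\sum_l2^{ls}x_l^2<\infty\quad\text{and}\quad\sup_l2^{-lt}\E\zeta_l^2<\infty.
\end{equation}
We start with $x_l=0$ and standard Gaussian $\zeta_l$, and with $n_0=3$, $d_0=1$, $l_0=0$. At each stage $i\ge1$ we modify one new coordinate.

At stage $i$ put
$$\varepsilon_i:=2^{-i}\varepsilon_0/\log n_{i-1},\qquad s:=s_{i-1}-\varepsilon_i,\qquad t:=t_{i-1}+\varepsilon_i.$$
For an index $l=l_i>l_{i-1}$ to be chosen below, let
$$n_i:=\lceil2^{l(s+t)}\rceil,\qquad d_i:=2^{-i}2^{-ls/2}\ge2^{-i}n_i^{-e^*(s,t)}.$$
There are two options.
\begin{itemize}
\item[(A)] Set $x_l:=d_i$ and $(s_i,t_i):=(s,t_{i-1})$.
\item[(B)] Add an independent copy of $d_i\eta_{2n_i}$ to $\zeta_l$, and set $(s_i,t_i):=(s_{i-1},t)$.
\end{itemize}
For both options $e^*(s_i,t_i)>e^*(s,t)$. Since $\ell_n$ is subpolynomial, we can take $l$ so large that for both of them
\begin{equation}\label{choice}
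d_i\ge i\,\ell_{n_i}n_i^{-e^*(s_i,t_i)},\qquad d_i\le\frac{d_{i-1}}5,\qquad n_{i-1}\Big(d_i+\frac1{n_i}\Big)\le\frac{2^{-i}}{12}.
\end{equation}
In particular $n_i>n_{i-1}$.

Under (B), with probability at least $1/2$ the new variable $\eta_{2n_i}$ equals $1$ in all of the first $n_i$ measurements. Conditionally on this event, these measurements have the same law as under (A). The two solutions are at distance $d_i$. If under (A) the error of $X_{n_i}$ is below $d_i/2$ with probability more than $2/3$, then under (B) it exceeds $d_i/2$ with probability at least $1/3$. So one of the options gives a solution $x^{(i)}$ and an error distribution with
\begin{equation}\label{fail}
\P\left(\|X_{n_i}-x^{(i)}\|\ge d_i/2\right)\ge1/3.
\end{equation}
We adopt that option and continue.

Let $(\hat x,\xi)$ be the pair with all modifications made. The parameters $s_i$ decrease and the $t_i$ increase to a point $(s_\infty,t_\infty)$ of the square chosen above. Option (A) contributes at most $4^{-i}$ to the sum in \eqref{member} at $s_\infty$. Option (B) adds a variance of at most $2n_id_i^2\le2^{l_it_\infty}$. So \eqref{member} holds at $(s_\infty,t_\infty)$.

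A later stage $i'$ changes the law of one measurement by at most $d_{i'}+1/n_{i'}$ in total variation, because the modified coordinate contains a standard Gaussian summand. By \eqref{choice}, all later stages together change the law of the first $n_i$ measurements by at most $1/12$, and they move the solution by at most $d_i/4$. Hence \eqref{fail} gives, for the final pair,
$$\P\left(\|X_{n_i}-\hat x\|\ge d_i/4\right)\ge1/4.$$
Finally, $|s_\infty-s_i|+|t_\infty-t_i|\le\varepsilon_0/\log n_i$, and $e^*$ is Lipschitz on the square. By \eqref{choice} we get $d_i\ge c\,i\,\ell_{n_i}n_i^{-e^*(s_\infty,t_\infty)}$ with $c>0$ independent of $i$. This proves (b).\qed

\subsection{Proof of Theorem \ref{th4}}

For (a), let $L=2^{n-3}$, $\Lambda=\delta^{-1/L}$ and $\tau_l=\Lambda^{-l}$ for $0\le l<L$. Let $k_l$ be the largest $k\le m$ with $\max_i\|R_k(Y_1-Y_i)\|\le2\tau_l$, and put $X^{(l)}:=R_{k_l}Y_1$. Let $X$ be $X^{(l)}$ for the largest $l$ such that $\|X^{(l)}-X^{(l')}\|\le6\tau_{l'}$ for all $l'\le l$.

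Fix $l$ and condition on $\xi_1$. Let $k^*$ be the first $k$ with $\|R_k\xi_1\|>2\tau_l$, if there is one. The closed ball of radius $2\tau_l$ about $R_{k^*}\xi_1$ is disjoint from its reflection in the origin. By symmetry it contains $R_{k^*}\xi_i$ with probability at most $1/2$, independently for $i=2,\dots,n$. If $k_l\ge k^*$, it contains all of them. Thus
$$\P(\|R_{k_l}\xi_1\|>2\tau_l)\le2^{1-n}.$$
With probability at least $3/4$, none of these $L$ events occurs. We assume this from now on.

If $\tau_l\ge\mathcal O$, then $k_l$ is at least the minimising index in $\mathcal O$, and so $\|X^{(l)}-\hat x\|\le3\tau_l$. Since $\mathcal O\le1$, there is a largest such level $l^*$, and $\tau_{l^*}\le\Lambda\max(\mathcal O,\delta)$. This level passes the final test. Hence $\|X-\hat x\|\le9\tau_{l^*}$, which proves (a).

For (b), let $L=2^n$, $\Lambda=\delta^{-1/L}\ge2$ and $d_l=\delta\Lambda^l$ for $0\le l\le L$. With independent uniform signs $\epsilon_j$, let $P_0$ be the law of the data for
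$$\hat x=0,\qquad\xi=\sum_{j=1}^L\epsilon_jd_jKv_j.$$
For $1\le l\le L$, let $P_l$ be the law for $\hat x=d_lv_l$ and the same error with its $l$-th term removed. Under $P_0$ we have $\mathcal O=0$. Under $P_l$, the choice $k=l$ gives $\max(\mathcal O,\delta)\le2d_{l-1}$.

An estimator with the property in (b) would have, with probability at least $3/4$, an error of at most $d_1/4$ under $P_0$ and of at most $d_l/2$ under $P_l$. The event $\{\|X\|\le d_1/4\}$ would then show that $P_0$ and $\bar P:=L^{-1}\sum_{l=1}^LP_l$ have total variation distance at least $1/2$.

However, $dP_l/dP_0$ is $2^n$ times the indicator that the $l$-th sign equals $1$ in all measurements. Under $P_0$ these densities are independent, with mean $1$ and variance $2^n-1$. The distance is therefore at most $\frac12\sqrt{(2^n-1)/L}<\frac12$, a contradiction.\qed

\begin{remark}\label{remB}
Take $\Lambda=2000$ in the last construction. For $0\le l\le L$, let $\theta_l$ be the model of type (S) with the variances of $P_l$, with $a_j=d_l$ for $j\le l$, and with $a_j=\delta/j$ for $j>l$. The numbers $r_{\theta_0}=\delta$ and $r_{\theta_l}=2d_{l-1}$ satisfy $(C_1)$ and span $O(L)$ dyadic levels. The proof shows that $\log_2L$ measurements do not suffice to guarantee the errors $500\,r_{\theta_l}$ with probability $3/4$. So for $n=1$ and $\beta=1/4$, the order of $B$ in Theorem \ref{th1}(b) is optimal.
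\end{remark}

\section{Concluding remarks}\label{sec:4}

Repetition reveals the part of the error which varies between the measurements. Rare events leave a second part, which acts like a deterministic error of unknown size and remains subject to the Bakushinskii veto. Theorem \ref{th1} quantifies both parts for arbitrary singular values and source sequences. For mildly ill-posed problems it shows that the kurtosis condition of \cite{Jahn} cannot simply be dropped from uniform statements, although symmetry can replace it. For a fixed solution and a fixed distribution, Theorem \ref{th3} removes both this condition and the singular value decomposition.

The algorithms serve to establish attainability. Their constants are large, and we have not tested them numerically. In particular, Algorithm \ref{alg2} may need very many measurements before it discards the false hypotheses, and by Theorem \ref{th2} no method can have its rates uniformly. It remains open to characterise the attainable error bounds up to constants alone, without the factor $B$.

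\end{document}
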